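# Online Subset Selection using Weak Designs with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

On every round, a learner selects $k$ of $N$ elements and is rewarded by a monotone submodular function chosen by an oblivious adversary. The SCore policy of Sahoo et al. makes this selection with Madow's sampler, which has only $N$ possible outcomes, whereas the online greedy policy makes $k$ independent draws. We ask how much randomness the problem requires. We give a polynomial-time policy that draws $O(\varepsilon^{-2}\log^2(N/\varepsilon))$ random bits once, regardless of $k$ and the horizon, and has $(1-1/e-\varepsilon)$-regret $O(\varepsilon^{-1}k\ln(N/k))$. Two lower bounds, valid for computationally unbounded policies, show that this is nearly optimal when $\log N\le k\le N^{1-\Omega(1)}$. Every constant approximation ratio requires $\Omega(\log^2N/\log\log N)$ bits. Every constant ratio above $1-1/e$ requires $\Omega(k\log N)$ bits, and this many suffice for ratio $1-\varepsilon$. Thus the randomness complexity has a phase transition at $1-1/e$. Our policy rests on a new oblivious rounding scheme with quasi-polynomial support, and we prove that polynomial support is impossible. We end with some open problems.

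## 1 Introduction

In *online subset selection*, a learner repeatedly chooses $k$ elements of $[N]$ before seeing the set function that rewards the choice. Randomization is indispensable, since an adversary who can predict the chosen set can make it worthless. For monotone submodular rewards, Streeter and Golovin (2008) obtain a $1-1/e$ fraction of the reward of the best fixed set by drawing one element from each of $k$ expert algorithms. The resulting set has up to $\binom Nk$ possible values.

The SCore policy of Sahoo, Chaudhary, Mukhopadhyay and Sinha (2022) is much more economical. It bounds each reward from below by a linear function from its core, so that only the marginal inclusion probabilities matter. It realizes these marginals by Madow's systematic sampling, which has at most $N$ outcomes. The static approximation ratio implied by its augmented regret bound, however, is only $k/N$. This contrast leads to our question:

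> *How few random outcomes can a subset selection policy have while keeping a constant approximation ratio?*

For $\log N\le k\le N^{1-\Omega(1)}$, we show that the answer is quasi-polynomial in $N$.

### Our Contributions

1. In Section 3, we construct a replacement for Madow's sampler from Nisan–Wigderson designs. It uses $O(\varepsilon^{-1}\log^2(N/\varepsilon))$ bits and never evaluates the reward. For every monotone submodular function, it retains a $1-1/e-\varepsilon$ fraction of the best value attainable with the given marginals (Theorem 4).

2. In Section 4, we turn the sampler into an efficient policy, DeSS (**De**sign-based **S**ubset **S**election). One short seed serves for the whole horizon, and the $(1-1/e-\varepsilon)$-regret does not grow with time (Theorem 6).

3. In Section 5.1, we show that *every* small family of sets is defeated by some submodular function. This gives a lower bound within a factor $O(\log\log N)$ of our seed length (Theorem 9). For small $k$, it gives the exact limiting trade-off between randomness and approximation (Corollary 10).

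4. In Section 5.2, we show that exceeding the ratio $1-1/e$ takes $\Omega(k\log(N/k))$ bits (Theorem 13). This barrier is information-theoretic: the learner may read each reward function in full and compute without limit.

**Table 1.** Policies for monotone submodular rewards, with $\varepsilon$ fixed.

| Policy | Static ratio | Regret | Randomness | Efficient |
|---|---|---|---|---|
| Hedge over $k$-sets (Proposition 7) | $1-\varepsilon$ | $O(\sqrt{kT\ln N})$ | $O(k\log N)$ bits in total | No |
| Streeter and Golovin (2008) | $1-1/e$ | $O(\sqrt{kT\ln N})$ | $k$ draws from $[N]$ per round | Yes |
| SCore | $k/N$ | $O(\sqrt{kT\ln (N/k)})$ | $N$ outcomes per round | Yes |
| **DeSS** | $1-1/e-\varepsilon$ | $O(k\ln(N/k))$ | $O(\log^2N)$ **bits in total** | Yes |

## 2 Preliminaries

We write $\log$ for the base-two logarithm, $A+i$ for $A\cup\{i\}$, and $f(B\mid A)$ for $f(A\cup B)-f(A)$. Let $\mathcal S_N$ be the class of monotone submodular functions $f:2^{[N]}\to[0,1]$ with $f(\emptyset)=0$. If $f\in\mathcal S_N$, then $f(\cdot\mid A)\in\mathcal S_N$ for every $A$.

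The adversary fixes $f_1,\dots,f_T\in\mathcal S_N$ in advance. A policy draws a random seed. On round $t$ it plays a $k$-set $S_t$ determined by the seed, the horizon and $f_1,\dots,f_{t-1}$. Smaller sets are padded to size $k$ by a fixed rule, which cannot reduce the reward. Put $\mathrm{OPT}=\max_{|S|=k}\sum_t f_t(S)$. The policy *attains ratio $c$* if its $c$-regret
$$c\cdot\mathrm{OPT}-\sum_{t=1}^T\mathbb E f_t(S_t)$$
is at most $o(T)$, uniformly over reward sequences, with $N$ and $k$ fixed.

**Definition (Bits and width).** A policy *uses $R$ bits* if its seed has at most $2^R$ values. It has *width $W$* if, for every $t$ and every $f_1,\dots,f_{t-1}$, the set $S_t$ has at most $W$ possible values. We denote by $R^*(c)$ the least number of bits used by a policy attaining ratio $c$.

A policy using $R$ bits has width at most $2^R$. Our upper bounds count bits, and our lower bounds hold even for width. The seeds we construct are uniform on a finite set. They can be simulated with $\lceil R+\log(1/\varepsilon)\rceil$ fair coins at the cost of a factor $1-\varepsilon$ in the reward.

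Madow's sampler draws a uniform number in $[0,1)$. Its output changes only when this number crosses the fractional part of a partial sum of the marginals. Hence SCore has width at most $N$ whenever its core vectors are chosen deterministically.

Our main result follows by combining Theorem 6, Proposition 7, Theorem 9 and Theorem 13.

**Theorem 1 (Randomness complexity).** *Fix $\zeta,c\in(0,1)$. For all sufficiently large $N$ and all $1\le k\le N^{1-\zeta}$, the following hold, with constants depending only on $\zeta$ and $c$.*

*(a) If $c<1-1/e$, then*
$$\Omega\Big(\min\Big\{k,\frac{\log N}{\log\log N}\Big\}\log N\Big)\le R^*(c)\le O\big(\min\{k,\log N\}\log N\big),$$
*and a polynomial-time policy attains the upper bound.*

*(b) If $c>1-1/e$, then $R^*(c)=\Theta(k\log N)$.*

We use two elementary tools.

**Linear upper bounds.** For a distribution $q$ on $[N]$ and $s\ge0$, define
$$V_s(f,q,Z)=f(Z)+s\sum_i q_i f(i\mid Z),\qquad \Phi_s(f,q)=\min_{Z\subseteq[N]}V_s(f,q,Z).$$
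This is the relaxation of Wolsey (1982) and Calinescu et al. (2007). It is non-decreasing in $s$. For all sets $X,Z$ we have $f(X)\le f(Z)+\sum_{i\in X}f(i\mid Z)$. Therefore a random set $X$ satisfies
$$\mathbb Ef(X)\le\Phi_s(f,q)\quad\text{whenever }\ \mathbb P(i\in X)\le sq_i\ \text{ for all } i.\tag{1}$$

**Tables.** Let $q$ be a distribution on $n$ points, and let $2^r\ge(a+1)n$. Assign $\lceil 2^rq_i\,a/(a+1)\rceil$ strings of $\{0,1\}^r$ to point $i$. This uses at most $2^ra/(a+1)+n\le2^r$ strings, and the rest go to the first point. We call the resulting map $\pi$ the *table* of $q$. Its *law* $\tilde q$, the distribution of $\pi$ on a uniform string, satisfies
$$q_i\le(1+1/a)\,\tilde q_i\quad\text{for all } i.\tag{2}$$

## 3 Sampling with Weak Designs

The seed of our sampler is essentially an $r\times r$ bit matrix, and each sampled element reads one bit from every row. The positions read form a *weak design*. The following lemma is a case of the construction of Raz, Reingold and Vadhan (2002). For maps $\tau,\tau':[r]\to[r]$, let $\mathrm{agr}(\tau,\tau')$ be the number of points at which they agree.

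**Lemma 2.** *For all $r,b\ge1$, one can compute in time $\mathrm{poly}(r,b)$ maps $\tau_1,\dots,\tau_b:[r]\to[r]$ such that $\sum_{i<j}2^{\mathrm{agr}(\tau_i,\tau_j)}\le3b$ for every $j$.*

*Proof.* Given $\tau_1,\dots,\tau_{j-1}$, a uniformly random $\tau_j$ gives each summand expectation $(1+1/r)^r<3$. Fix the values of $\tau_j$ one at a time by the method of conditional expectations. ∎

**Algorithm 1: $\mathrm{Block}(\pi,b,d)$**

*Input:* a map $\pi:\{0,1\}^r\to[N]$ and positive integers $b,d$.

*Seed:* independent uniform $Y\in\{0,1\}^{r\times r}$, $J\in[b]$ and $I\in[d+3]$.

1. For $j\in[b]$, let $x_j(Y)=\pi(Y_{1,\tau_j(1)},\dots,Y_{r,\tau_j(r)})$. Let $C=\{x_1(Y),\dots,x_b(Y)\}$.
2. Let $Z_j$ be the set of all values $x_i(Y')$, where $i<j$ and $Y'$ agrees with $Y$ outside the $r$ cells read by $x_j$.
3. Split $Z_J$ by a fixed rule into three parts of size at most $b$.
4. If $I\le3$, return part $I$. Otherwise return $C$.

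In step 2, the element $x_i$ takes at most $2^{\mathrm{agr}(\tau_i,\tau_j)}$ values. So $|Z_j|\le3b$ by Lemma 2. Step 3 is therefore possible, and the algorithm runs in polynomial time.

**Lemma 3.** *Let $\pi$ have law $q$, and let $B=\mathrm{Block}(\pi,b,d)$. Then $|B|\le b$, and every $f\in\mathcal S_N$ satisfies*
$$\mathbb Ef(B)\ge\frac{\Phi_{db}(f,q)}{d+3}.$$

*Proof.* The set $Z_j$ contains $x_1,\dots,x_{j-1}$, yet it depends only on cells that $x_j$ does not read. Hence $x_j$, which has law $q$, is independent of $Z_j$. By monotonicity and submodularity,
$$\mathbb Ef(C)=\sum_{j=1}^b\mathbb Ef\big(x_j\mid\{x_1,\dots,x_{j-1}\}\big)\ge\sum_{j=1}^b\mathbb Ef(x_j\mid Z_j)=b\,\mathbb E\sum_iq_if(i\mid Z_J).$$
The values of the three parts of $Z_J$ sum to at least $f(Z_J)$. Therefore
$$(d+3)\,\mathbb Ef(B)\ge\mathbb Ef(Z_J)+d\,\mathbb Ef(C)\ge\mathbb EV_{db}(f,q,Z_J)\ge\Phi_{db}(f,q).\qquad∎$$

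For $p\in[0,1]^N$, let $f^+(p)$ be the maximum of $\mathbb Ef(X)$ over random sets $X$ with $\mathbb P(i\in X)\le p_i$ for all $i$. A union of a few independent blocks competes with this benchmark.

**Theorem 4 (Oblivious rounding).** *Let $\varepsilon\in(0,1)$, and let $p\in[0,1]^N$ satisfy $\sum_ip_i=k$. Using $O(\varepsilon^{-1}\log^2(N/\varepsilon))$ bits and $\mathrm{poly}(N,1/\varepsilon)$ time, one can sample a $k$-set $S$ such that*
$$\mathbb Ef(S)\ge(1-1/e-\varepsilon)f^+(p)\quad\text{for all } f\in\mathcal S_N.$$

See Appendix A for the proof.

**Discussion.** The elements $x_j$ are far from independent. When $b$ is much larger than $r^2$, most of them read no new bit. Submodularity lets us condition on a slightly larger set than the actual past, and the enlargement erases all information about the next element. If the enlargement is itself valuable, step 4 collects its value.

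## 4 DeSS: an Efficient Policy with a Single Short Seed

A seed can be reused on every round if the distribution passed to the sampler does not depend on that seed. We therefore cannot train the learner on the sets $Z_J$. Averaging over all seeds would take quasi-polynomial time. The following lemma supplies a deterministic substitute.

**Lemma 5.** *Let $f\in\mathcal S_N$, let $\pi:\{0,1\}^r\to[N]$ have law $q$, and let $s$ be a positive integer. A deterministic procedure $\mathrm{Witness}(f,\pi,s)$ finds, with $\mathrm{poly}(N,2^r,s)$ value queries and operations, a set $Z$ such that*
$$V_k(f,q,Z)\le(1+k/s)\,\Phi_s(f,q).$$

*Proof.* Maintain a set $X_u$, initially empty, for each $u\in\{0,1\}^r$. Repeat the following $s$ times: choose $v\in\{0,1\}^r$ maximizing $\sum_uf(\pi(u\oplus v)\mid X_u)$, and add $\pi(u\oplus v)$ to $X_u$ for every $u$.

Let $u$ be uniform. By averaging over $v$, each step raises $\mathbb Ef(X_u)$ by at least the current value of $\mathbb E\sum_iq_if(i\mid X_u)$. This quantity cannot increase as the sets grow. The final sets therefore satisfy
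$$s\,\mathbb E\sum_iq_if(i\mid X_u)\le\mathbb Ef(X_u).$$
Each added element has law $q$, so (1) gives $\mathbb Ef(X_u)\le\Phi_s(f,q)$. Hence $\mathbb EV_k(f,q,X_u)\le(1+k/s)\Phi_s(f,q)$. Return the set $X_u$ with the smallest value of $V_k$. ∎

Set $a=\lceil7/\varepsilon\rceil$ and $r=\lceil\log((a+1)N)\rceil$. The policy runs $L$ stages with budgets $b_1+\dots+b_L=k$.

- If $k>a^2r$, take $L=a^2$ and $b_\ell\in\{\lfloor k/L\rfloor,\lceil k/L\rceil\}$. Then $1\le b_\ell\le2k/a^2$. The seed $\omega_\ell$ is a seed for $\mathrm{Block}(\cdot,b_\ell,a)$.
- If $k\le a^2r$ (the *small case*), take $L=k$ and $b_\ell=1$. The seed $\omega_\ell$ is uniform in $\{0,1\}^r$.

**Algorithm 2: The DeSS policy**

Draw independent seeds $\omega_1,\dots,\omega_L$ once. Set $w_\ell(i)=1$ for all $\ell$ and $i$. On every round $t$:

1. Set $P_0=\emptyset$. For $\ell=1,\dots,L$:
   - Let $\pi_\ell$ be the table of the distribution proportional to $w_\ell$.
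   - Let $B_\ell=\mathrm{Block}(\pi_\ell,b_\ell,a)$ with seed $\omega_\ell$. In the small case, let $B_\ell=\{\pi_\ell(\omega_\ell)\}$.
   - Let $P_\ell=P_{\ell-1}\cup B_\ell$.
2. Play $P_L$ and receive $f_t$.
3. For $\ell=1,\dots,L$:
   - Let $f'=f_t(\cdot\mid P_{\ell-1})$ and $Z=\mathrm{Witness}(f',\pi_\ell,ab_\ell)$. In the small case, let $Z=\emptyset$.
   - Multiply each $w_\ell(i)$ by $1+f'(i\mid Z)/a$.

**Theorem 6 (Regret bound for DeSS).** *Let $\varepsilon\in(0,1)$. The DeSS policy uses*
$$O\big(\min\{k,\ \varepsilon^{-2}\log(N/\varepsilon)\}\cdot\log(N/\varepsilon)\big)$$
*bits in total, and $\mathrm{poly}(N,1/\varepsilon)$ value queries and arithmetic operations per round. For every $T$ and all $f_1,\dots,f_T\in\mathcal S_N$,*
$$\Big(1-\frac1e-\varepsilon\Big)\mathrm{OPT}-\sum_{t=1}^T\mathbb Ef_t(S_t)\le\frac{9k}{\varepsilon}\ln\frac Nk.$$

*Proof.* The seed has $kr$ bits in the small case. Otherwise it has at most $a^2(r^2+\log k+\log(a+3))=O(a^2r^2)$ bits. The running time follows from $2^r=O(N/\varepsilon)$.

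By induction on $\ell$, the set $P_{\ell-1}$ and the weights $w_\ell$, on all rounds, depend only on the rewards and on $\omega_1,\dots,\omega_{\ell-1}$. Fix a stage $\ell$, condition on these earlier seeds, and write $b=b_\ell$. On round $t$, denote this stage's residual function by $f'_t$, its normalized weights by $q_t$, the law of its table by $\tilde q_t$, and its witness by $Z_t$. Put $g_t(i)=f'_t(i\mid Z_t)\in[0,1]$. All of these are now deterministic. Only the block $B_t$ depends on $\omega_\ell$.

Since $ab/k\le2/a$ outside the small case, we have there
$$(a+3)\Big(1+\frac k{ab}\Big)=\frac kb\Big(1+\frac3a\Big)\Big(1+\frac{ab}k\Big)\le\frac kb\,e^{5/a}.$$
Lemmas 3 and 5 thus give
$$\mathbb Ef'_t(B_t)\ge\frac bk\,e^{-5/a}\,V_k(f'_t,\tilde q_t,Z_t).\tag{3}$$
This also holds in the small case, where the left side equals $V_k(f'_t,\tilde q_t,\emptyset)/k$.

Let $S^*$ attain $\mathrm{OPT}$. The final total weight of the stage is at most $N\exp\big(\frac1a\sum_t\langle q_t,g_t\rangle\big)$. For $z\in[0,1]$ we have $\ln(1+z/a)\ge z/(a+1)$. By the AM–GM inequality, the final weight of $S^*$ is therefore at least
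$$k\exp\Big(\frac1{k(a+1)}\sum_t\sum_{i\in S^*}g_t(i)\Big).$$
Comparing the two bounds, with $\rho=(a+1)k\ln(N/k)$, we get
$$\sum_t\sum_{i\in S^*}g_t(i)\le\Big(1+\frac1a\Big)k\sum_t\langle q_t,g_t\rangle+\rho.$$
Now use $f'_t(S^*)\le f'_t(Z_t)+\sum_{i\in S^*}g_t(i)$ and (2) to obtain
$$\sum_tf'_t(S^*)\le e^{2/a}\sum_tV_k(f'_t,\tilde q_t,Z_t)+\rho.\tag{4}$$

Let $A_\ell$ be the expected cumulative reward of the sets $P_\ell$, and let $\beta_\ell=(b_\ell/k)e^{-7/a}$. On each round, $f'_t(S^*)\ge f_t(S^*)-f_t(P_{\ell-1})$. Combining (3) and (4) and averaging over the earlier seeds gives
$$A_\ell-A_{\ell-1}\ge\beta_\ell(\mathrm{OPT}-\rho-A_{\ell-1}).$$
If $\mathrm{OPT}<\rho$, the regret is trivially at most $\rho$. Otherwise,
$$\mathrm{OPT}-\rho-A_L\le(\mathrm{OPT}-\rho)\prod_\ell(1-\beta_\ell).$$
The product is at most $\exp(-e^{-7/a})\le e^{-(1-\varepsilon)}\le1/e+\varepsilon$. So the regret is again at most $\rho$. Finally, $a+1\le9/\varepsilon$. ∎

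For comparison, we record what exhaustive enumeration achieves.

**Proposition 7.** *For every integer $1\le d\le k$, some policy of width $\binom Nd$ attains ratio $d/k$. Ratio $(1-\varepsilon)d/k$ is attainable with $\log\binom Nd+\log(1/\varepsilon)+O(1)$ bits.*

*Proof.* Hedge over the $d$-sets has regret $O(\sqrt{dT\ln N})$ (Freund and Schapire, 1997). By submodularity of $\sum_tf_t$, some $d$-set earns at least $(d/k)\mathrm{OPT}$. The Hedge distributions depend only on the rewards. We may therefore sample all of them through their tables, with $a=\lceil1/\varepsilon\rceil$ and one common seed, and apply (2). ∎

## 5 Lower Bounds on Randomness

Throughout this section, $\lambda=\log(N/k)$. Both lower bounds use the same reduction.

**Reduction.** Suppose there are a random set $O$ with $|O|\le k$ and numbers $u,v>0$ with the following property:

$(\ast)$ *For every family $\mathcal F$ of at most $W$ sets of size $k$, some $f\in\mathcal S_N$ satisfies $\max_{S\in\mathcal F}f(S)\le u$ and $\mathbb Ef(O)\ge v$.*

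Then no policy of width $W$ attains a ratio above $u/v$. Indeed, given $f_1,\dots,f_{t-1}$, let $\mathcal F$ be the family of possible values of $S_t$, and take $f_t$ from $(\ast)$. This sequence is fixed without knowing the seed. The policy earns at most $uT$, whereas $\mathrm{OPT}\ge\mathbb E\sum_tf_t(O)\ge vT$.

### 5.1 Constant Ratios

A member of a small family has a short description, and a random set does not. The next lemma turns description length into an exactly submodular function.

**Lemma 8.** *Let $E$ be a set of $n$ elements. Let $m,h$ be integers with $1\le m<h\le n$, and put $K=\log\binom nm$. For every family $\mathcal G$ of at most $W$ subsets of $E$, there is a monotone submodular $f:2^E\to[0,K]$ with $f(\emptyset)=0$ such that:*

*(i) $f(A)\le\log(6W)+2h^2\log(3h)+K|A|/(h-1)$ for every $A\in\mathcal G$;*

*(ii) $\mathbb Ef(O)\ge K-2$ for a uniformly random $m$-subset $O$ of $E$.*

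See Appendix B for the proof.

**Theorem 9.** *For every $c\in(0,1)$ there are $c',\lambda_0>0$ such that, whenever $\lambda\ge\lambda_0$, every policy of width $W$ attaining ratio $c$ satisfies*
$$\log W\ge c'\lambda\min\{k,\lambda/\log\lambda\}.$$

*Proof.* Set
$$H=\lceil8/c\rceil,\qquad\eta=\frac c{64H^2},\qquad m=\min\Big\{k,\Big\lfloor\frac{\eta\lambda}{\log\lambda}\Big\rfloor\Big\},\qquad h=Hm+1.$$
For large $\lambda$ we have $m\ge1$ and $3h\le\lambda$. Let $G=\lfloor k/m\rfloor$, so that $G\ge k/(2m)$. Fix disjoint sets $E_1,\dots,E_G\subseteq[N]$, each of size $n=\lfloor N/G\rfloor\ge m2^{\lambda-1}$. For large $\lambda$, we then have $n\ge h$ and
$$K=\log\binom nm\ge m\log(n/m)\ge m\lambda/2.$$
Let $O$ consist of a uniformly random $m$-subset of each $E_j$.

Given $\mathcal F$, apply Lemma 8 to $\{S\cap E_j:S\in\mathcal F\}$ to obtain a function $f_j$ on $E_j$. Define
$$f(S)=\frac1{GK}\sum_{j=1}^Gf_j(S\cap E_j).$$
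Then $f\in\mathcal S_N$, and $\mathbb Ef(O)\ge1-2/K>3/4$ for large $\lambda$. For $S\in\mathcal F$,
$$f(S)\le\frac{\log(6W)}K+\frac{2h^2\log(3h)}K+\frac k{GHm}.$$
The last term is at most $2/H\le c/4$. Since $h\le2Hm$, the middle term is at most $16H^2m(\log\lambda)/\lambda\le c/4$. If $\log W\le cm\lambda/16$ and $\lambda$ is large, the first term is also at most $c/4$.

In that case $(\ast)$ holds with $u=3c/4$ and $v>3/4$, which rules out ratio $c$. Hence $\log W>cm\lambda/16$. The theorem follows because $m\ge(\eta/2)\min\{k,\lambda/\log\lambda\}$. ∎

**Corollary 10 (Small $k$).** *Let $N\to\infty$ with $k=o(\log N/\log\log N)$. For integers $1\le d\le k$, the best ratio attainable with width $N^d$ is $d/k+o(1)$.*

*Proof.* Proposition 7 attains $d/k$. For the converse, fix a positive integer $H$. Apply Lemma 8 with $E=[N]$, $m=k$ and $h=Hk+1$, and divide the function by $K$. Here $K=(1-o(1))k\log N$ and $h^2\log(3h)=o(K)$. So $(\ast)$ bounds the ratio by $d/k+1/H+o(1)$. Let $H\to\infty$. ∎

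**Corollary 11 (Universal families).** *Fix $0<c<1-1/e$ and $\zeta\in(0,1)$. Let $\log N\le k\le N^{1-\zeta}$ and $p=(k/N,\dots,k/N)$. Consider the smallest family $\mathcal F$ of $k$-sets such that $\max_{S\in\mathcal F}f(S)\ge cf^+(p)$ for all $f\in\mathcal S_N$. Its size satisfies*
$$N^{\Omega(\log N/\log\log N)}\le|\mathcal F|\le N^{O(\log N)}.$$

*Proof.* For the upper bound, take the support of the sampler in Theorem 4. For the lower bound, run the construction of Theorem 9 with $c/2$ in place of $c$. A family below the size threshold in that proof has $\max_{\mathcal F}f\le3c/8$. The marginals of $O$ are at most $m/n\le2k/N$. Choosing $O$ or $\emptyset$ with equal probability therefore shows that $f^+(p)>3/8$. ∎

**Discussion.** Sahoo et al. ask whether a better choice of core vectors can strengthen the guarantees of SCore. Our bounds limit what any deterministic choice can do for static regret. The width remains at most $N$, so for fixed $k$ the ratio is at most $1/k+o(1)$. It tends to zero whenever $k\to\infty$ with $k\le N^{1-\zeta}$. The same holds for any deterministic rule that selects the marginals and the ordering passed to Madow's sampler.

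### 5.2 Ratios above $1-1/e$

The classical oracle lower bound plants one valuable set among sets of value about $1-1/e$. We need to plant exponentially many at once.

**Lemma 12.** *For every $\delta\in(0,1/3)$ there are $\gamma\in(0,\delta]$ and $n_0\ge1$ such that the following holds for all $N$ and $k$. Let $\mathcal C$ be a family of $k$-subsets of $[N]$ whose pairwise intersections have size at most $\gamma k$. Call a $k$-set $S$ close to $O\in\mathcal C$ if $|S\cap O|>\delta k$. Then:*

*(i) every $k$-set is close to at most $n_0$ members of $\mathcal C$;*

*(ii) some $f\in\mathcal S_N$ equals $1-3\delta$ on every member of $\mathcal C$, and is at most $1-e^{-1-\delta}$ on every $k$-set that is close to no member.*

See Appendix C for the proof.

**Theorem 13.** *For every $c>1-1/e$ there are $c',\lambda_0>0$ such that, whenever $\lambda\ge\lambda_0$, every policy of width $W$ attaining ratio $c$ satisfies $\log W\ge c'k\lambda$.*

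*Proof.* Choose $\delta$ so small that $u=1-e^{-1-\delta}$ and $v=(1-\delta)(1-3\delta)$ satisfy $u/v<c$. Take $\gamma$ and $n_0$ from Lemma 12. Let $\mathcal C_0$ be a maximal family of $k$-sets with pairwise intersections of size at most $\gamma k$, and put $j=\lfloor\gamma k\rfloor+1$.

By maximality, every $k$-set shares at least $j$ elements with some member of $\mathcal C_0$. The fraction of $k$-sets sharing at least $j$ elements with a given member is at most $\binom kj(k/N)^j\le(e2^{-\lambda}/\gamma)^j$. Since $j\ge\max\{1,\gamma k\}$, for large $\lambda$ we obtain
$$|\mathcal C_0|\ge(\gamma2^\lambda/e)^j\ge(n_0/\delta)\,2^{\gamma k\lambda/2}.$$

Let $O$ be uniform on $\mathcal C_0$, and suppose $W\le2^{\gamma k\lambda/2}$. Given $\mathcal F$, delete every member of $\mathcal C_0$ to which some set of $\mathcal F$ is close. By Lemma 12(i), this deletes at most $n_0W\le\delta|\mathcal C_0|$ members. Applying Lemma 12(ii) to the remaining members gives $(\ast)$, which rules out ratio $c$. ∎

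## 6 Related Works

### 6.1 Online Submodular Maximization

Streeter and Golovin (2008) introduced the chain of learners on residual functions that Algorithm 2 follows. In their policy each learner supplies one element. In ours a learner can supply a whole block from a short seed. Harvey, Liaw and Soma (2020) improved the $(1-1/e)$-regret to $O(\sqrt{kT\ln(N/k)})$. Reusing randomness against an oblivious adversary is a standard device; see Kalai and Vempala (2005). Lemma 5 maintains a small explicit distribution, in the spirit of the derandomization of Buchbinder and Feldman (2016).

### 6.2 Small Sample Spaces for Submodular Functions

The closest work concerns unconstrained maximization. Chekuri, Ueltzen and Vondrák (2026) studied universal families, which contain a good set for every non-negative submodular function, and asked whether polynomial size suffices for a constant ratio. Adamczyk, Ueltzen and Vondrák (2026) constructed distributions of polynomial support that approximate the expectation of every such function on a uniformly random subset, that is, at density $1/2$.

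Corollary 11 shows that polynomial support fails for $k$-sets at polynomially small density, even for monotone functions and any constant loss. Its lower bound applies equally to the expectation under independent sampling, which is at least $(1-1/e)f^+(p)$ (Calinescu et al., 2007).

Two earlier negative results concern special families. Dughmi, Kalayci and Patel (2023) exhibit pairwise independent distributions that lose a factor of the order of the rank on linear matroids. Balcan and Harvey (2011) construct matroids of low rank on any chosen part of a large expanding family. Since random families expand, their result obstructs the usual probabilistic construction of a small sample space. Lemma 8 assumes nothing about the family except its size.

### 6.3 Designs, Description Length and Planted Sets

Fixing the seed outside one design set and listing the possible earlier outputs is the reconstruction step of Nisan and Wigderson (1994). Trevisan (2001) used it for extractors, and Raz, Reingold and Vadhan (2002) isolated the weak design condition. Our contribution is to treat the list as a set on which a submodular function can be conditioned.

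Lemma 8 is motivated by the approximate submodularity of Kolmogorov complexity (Hammer et al., 2000). Its proof uses conditionally independent copies, as in Zhang and Yeung (1998). The quadratic correction of an approximately submodular function appears in Chierichetti, Dasgupta and Kumar (2020). Hiding a single valuable set goes back to Nemhauser and Wolsey (1978), and our smooth formulation follows Vondrák (2013). The overlap penalty in Lemma 12 is what permits exponentially many planted sets.

## 7 Concluding Remarks and Open Problems

For $k\le N^{1-\Omega(1)}$, we determined the randomness needed for online submodular subset selection. The bounds match up to a constant for ratios above $1-1/e$, and up to a factor $O(\log\log N)$ for ratios below it.

Several questions remain. First, we have not closed the $\log\log N$ gap, which comes from the factor $\log(3h)$ in Lemma 8. Second, our bounds need not match when $k=N^{1-o(1)}$, and they do not settle the ratio exactly $1-1/e$. Third, Lemma 3 draws all elements from a common distribution, so general matroid constraints need a further idea. Finally, we do not know whether a short seed suffices under bandit feedback, where the learner's observations depend on the seed.

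## Appendix A. Proof of Theorem 4

Set $a=\lceil9/\varepsilon\rceil$ and $r=\lceil\log((a+1)N)\rceil$. Let $\pi$ be the table of $p/k$, with law $\tilde q$.

If $k\ge a$, split $k$ into $a$ budgets $b\in\{\lfloor k/a\rfloor,\lceil k/a\rceil\}$. For each budget, draw $\mathrm{Block}(\pi,b,\lceil k/b\rceil)$ independently. If $k<a$, use $k$ blocks of budget $b=1$, each an independent draw from $\tilde q$. Let $S$ be the padded union of the blocks. In both cases the seed has $O(ar^2)$ bits.

Condition on the union $P$ of the blocks preceding a block $B$, and put $f'=f(\cdot\mid P)$. If $k\ge a$, then $b\le2k/a$, and Lemma 3 gives
$$\mathbb Ef'(B)\ge\frac{\Phi_k(f',\tilde q)}{k/b+4}\ge\frac bk\,e^{-8/a}\,\Phi_k(f',\tilde q).$$
The final bound also holds if $k<a$, since then $\mathbb Ef'(B)=V_k(f',\tilde q,\emptyset)/k$. By (2) and (1),
$$e^{1/a}\,\Phi_k(f',\tilde q)\ge\Phi_k(f',p/k)\ge(f')^+(p)\ge f^+(p)-f(P).$$
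Thus the expected gain from $B$ is at least $(b/k)e^{-9/a}(f^+(p)-f(P))$. Iterating over the blocks, whose budgets sum to $k$, we obtain
$$f^+(p)-\mathbb Ef(S)\le\exp(-e^{-9/a})f^+(p)\le(1/e+\varepsilon)f^+(p).\qquad∎$$

## Appendix B. Proof of Lemma 8

Recall that a set function $\varphi$ is monotone and submodular if and only if
$$\varphi(i\mid A)\ge0\quad(i\notin A),\qquad\varphi(i\mid A+j)\le\varphi(i\mid A)\quad(i,j\notin A,\ i\ne j).\tag{5}$$
If (5) holds among all sets up to a given size, then it holds among the same sets for any truncation $\min\{K,\varphi\}$. Indeed, the marginal of the truncation is $\min\{\varphi(i\mid A),(K-\varphi(A))_+\}$. Both entries are non-negative and non-increasing in $A$.

**Two operators.** Let $\mu$ be a distribution with full support on the $s$-subsets of $E$, where $s\ge1$. Deleting a uniformly random element gives the distribution
$$(\mathsf D\mu)(A)=\frac1s\sum_{i\notin A}\mu(A+i),\qquad|A|=s-1.$$
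For $s<n$, define a distribution $\mathsf U\mu$ on $(s+1)$-sets as follows. Draw $A$ from $\mathsf D\mu$. Draw $i,j\notin A$ independently from the distribution $i\mapsto\mu(A+i)/(s\,\mathsf D\mu(A))$. Return $A+i+j$ if $i\ne j$, and a uniform $(s+1)$-set otherwise. Both operators are continuous, and for distinct $i,j\notin A$,
$$(\mathsf U\mu)(A+i+j)\ge\frac{\mu(A+i)\,\mu(A+j)}{s^2\,\mathsf D\mu(A)}.\tag{6}$$

**A fixed point.** For $1\le s\le h$, choose a distribution $\nu_s$ with full support on $s$-sets that gives mass at least $1/(2W)$ to every $s$-set in $\mathcal G$. The tuples of distributions $(\mu_1,\dots,\mu_h)$ with $\mu_s\ge\nu_s/3$ form a non-empty compact convex set. By Brouwer's theorem, one of them satisfies
$$\mu_s=\tfrac13\big(\nu_s+\mathsf D\mu_{s+1}+\mathsf U\mu_{s-1}\big),\qquad1\le s\le h,$$
where $\mathsf U\mu_0$ is read as $\nu_1$ and $\mathsf D\mu_{h+1}$ as $\nu_h$.

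Put $\mu_0(\emptyset)=1$. Then $\mathsf D\mu_s\le3\mu_{s-1}$ for $1\le s\le h$. Let $|A|=s-1$. Whenever the sets involved have size at most $h$, this inequality and (6) give
$$\mu_s(A+i)\le3h\,\mu_{s-1}(A),\qquad\mu_{s+1}(A+i+j)\ge\frac{\mu_s(A+i)\,\mu_s(A+j)}{9h^2\,\mu_{s-1}(A)}.$$
Define $\psi(A)=-\log\mu_{|A|}(A)\ge0$ and $\kappa=2\log(3h)$. Taking logarithms,
$$\psi(i\mid A)\ge-\kappa,\qquad\psi(i\mid A+j)\le\psi(i\mid A)+\kappa.\tag{7}$$

**Correction and truncation.** For $|A|\le h$, set
$$\varphi(A)=\psi(A)+\kappa\sum_{z=1}^{|A|}(h+1-z)+\frac{K|A|}{h-1}.$$
The marginals of the middle term are at least $\kappa$, and they drop by exactly $\kappa$ with each added element. By (7), $\varphi$ satisfies (5) among sets of size at most $h$.

Define $f(A)=\min\{K,\varphi(A)\}$ for $|A|\le h$, and $f(A)=K$ otherwise. The last term of $\varphi$ ensures that $f(A)=K$ whenever $|A|\ge h-1$. For such $A$, condition (5) for $f$ is trivial. For $|A|\le h-2$, it follows from the remark on truncation. So $f$ is monotone and submodular on all of $2^E$, and $f(\emptyset)=0$.

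**The two estimates.** Claim (i) is trivial if $A=\emptyset$ or $|A|\ge h-1$. For any other $A\in\mathcal G$, we have $\mu_{|A|}(A)\ge1/(6W)$, and the middle term of $\varphi$ is at most $\kappa h^2$. This proves (i).

For (ii), note that $f(O)\ge\min\{K,\psi(O)\}$. At most $2^{K-z}$ sets of size $m$ have $\psi\le K-z$, so $\mathbb P(\psi(O)\le K-z)\le2^{-z}$. Hence
$$K-\mathbb Ef(O)\le\mathbb E(K-\psi(O))_+\le\int_0^\infty2^{-z}\,dz<2.\qquad∎$$

## Appendix C. Proof of Lemma 12

For $x\in[0,1]^N$ and $A\subseteq[N]$, write $y_A=\frac1k\sum_{i\in A}x_i$. Let $s=y_{[N]}$ and $D_i=k\,\partial/\partial x_i$, so that $D_iy_A=\mathbf 1(i\in A)$. Put
$$s_0=\ln\frac1{3\delta}+3,\qquad n_0=\lceil2s_0/\delta\rceil,\qquad\mathcal X=\{x\in[0,1]^N:s\le s_0\}.$$
We require $\gamma\le\delta/n_0$, and impose one more condition on $\gamma$ below.

**Few sets are active.** Call $O\in\mathcal C$ *active* at $x$ if $y_O>\delta$. If $n_0$ sets were active, the Bonferroni inequality would give
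$$s>n_0\delta-\binom{n_0}2\gamma\ge\frac{n_0\delta}2\ge s_0.$$
So fewer than $n_0$ sets are active at each point of $\mathcal X$. Taking $x=\mathbf 1_S$ proves (i).

**The bonus for one set.** Fix a smooth non-decreasing function $\sigma$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. For $y\in[0,1]$, define
$$\xi(y)=\int_0^y\sigma(z-\delta)\,dz,\qquad\theta(y)=\int_0^y\frac{\xi(z)}{1-\xi(z)}\,dz.$$
Then $(y-3\delta)_+\le\xi(y)\le(y-2\delta)_+$. Hence $\theta$ vanishes on $[0,2\delta]$ and $\theta'\ge0$. With $M=(2\delta)^{-2}$, we also have
$$0\le\theta''=\frac{\xi'}{(1-\xi)^2}\le(1+\theta')^2\le M,\qquad\theta(1)\ge\int_0^{1-3\delta}\frac{z\,dz}{1-z}\ge\ln\frac1{3\delta}-1.\tag{8}$$

**The penalty for overlaps.** Summing over unordered pairs of distinct members of $\mathcal C$, define
$$Q=M\sum_{\{O,O'\}}y_{O\cap O'}^2\,\sigma(y_O)\,\sigma(y_{O'}),\qquad\Lambda=(1+\delta)s+\sum_{O\in\mathcal C}\theta(y_O)-Q.$$
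At a point of $\mathcal X$, only pairs of active sets contribute to $Q$ and to its first two derivatives, and there are fewer than $n_0^2$ such pairs. Every resulting term retains a factor $y_{O\cap O'}\le\gamma$, unless both derivatives fall on $y_{O\cap O'}^2$. All other factors are bounded in terms of $\delta$. We may therefore choose $\gamma$, depending only on $\delta$, so that on $\mathcal X$,
$$0\le Q\le\frac\delta2,\qquad|D_iQ|\le\frac\delta2,\qquad D_iD_jQ\ge2M\sum_{\{O,O'\}:\ i,j\in O\cap O'}\sigma(y_O)\sigma(y_{O'})-\frac\delta2.$$
In particular,
$$D_i\Lambda\ge1+\frac\delta2+\sum_{O\ni i}\theta'(y_O).\tag{9}$$

Fix $i\ne j$. Let $\mathcal A$ consist of the sets $O\in\mathcal C$ that contain both $i$ and $j$ and have $y_O>2\delta$, and let $n=|\mathcal A|$. We have $\sigma(y_O)=1$ for $O\in\mathcal A$, and $\theta''$ vanishes on $[0,2\delta]$. Therefore
$$D_iD_j\Lambda\le\sum_{O\in\mathcal A}\theta''(y_O)-Mn(n-1)+\frac\delta2.$$
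If $n=0$ or $n\ge2$, the right side is at most $\delta/2$, because $\theta''\le M$. If $\mathcal A=\{O\}$, then by (8) it is at most
$$(1+\theta'(y_O))^2+\frac\delta2\le\Big(1+\frac\delta2+\theta'(y_O)\Big)^2.$$
In every case, (9) gives $D_iD_j\Lambda\le D_i\Lambda\cdot D_j\Lambda$. Thus $F=1-e^{-\Lambda}$ satisfies, on $\mathcal X$,
$$D_iF>0,\qquad D_iD_jF=e^{-\Lambda}\big(D_iD_j\Lambda-D_i\Lambda\cdot D_j\Lambda\big)\le0.$$
Integrating along edges and two-dimensional faces of the cube shows that $S\mapsto F(\mathbf 1_S)$ satisfies (5) among sets of size at most $s_0k$.

**Truncation.** Define $f(S)=\min\{1-3\delta,F(\mathbf 1_S)\}$ if $|S|\le s_0k$, and $f(S)=1-3\delta$ otherwise. On $\mathcal X$ we have $\Lambda\ge s-\delta/2$. Hence $f(S)=1-3\delta$ whenever $|S|\ge(s_0-2)k$, and (5) is trivial at such sets. Every smaller set has $|S|+2\le s_0k$, so (5) holds there by the remark on truncation in Appendix B. As $f(\emptyset)=0$, we conclude that $f\in\mathcal S_N$.

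At $x=\mathbf 1_O$ with $O\in\mathcal C$, no other member is active. So $Q=0$, and $\Lambda=1+\delta+\theta(1)\ge\ln(1/(3\delta))$ by (8). This gives $f(O)=1-3\delta$. At a $k$-set $S$ close to no member, no set is active, so $\Lambda=1+\delta$ and $f(S)\le1-e^{-1-\delta}$. This proves (ii). ∎
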